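# The number of configurations needed to approximate a swept volume

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to a factor $\varepsilon^{-o(1)}$, how many configurations of a moving polyhedron are needed in the worst case to represent its swept volume within a distance $\varepsilon$. The polyhedron lies in $\mathbb R^3$, the swept volume includes a fixed positive margin, and the motion is rigid and of bounded length, with no further smoothness. For every $\eta>0$, a greedy rule keeps $O(\varepsilon^{-3/4-\eta})$ configurations, whereas a uniform discretization keeps on the order of $\varepsilon^{-1}$. The exponent $3/4$ cannot be lowered for any polyhedron, and it is also the exponent of the number of bits needed. For unions of finitely many balls, and for translations of any compact body, the upper bound is $O(\varepsilon^{-3/4})$.

**Index Terms**—swept volume, approximation algorithm, adaptive sampling, distance field.

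## I. INTRODUCING THE PROBLEM

Let a nonempty compact body $K\subset\mathbb R^3$ be moved by isometries $g_t$, $t\in[0,1]$, so that each of its points has speed at most $L$. We call this a *motion of length at most $L$*. Let $\mathcal T\subset[0,1]$ be a nonempty compact set of times, finite if the trajectory is discretized. Write $c_t=g_t(K)$ for the configurations. Given a margin $\tau>0$, put
$$d(x)=\min_{t\in\mathcal T}\operatorname{dist}(x,c_t),\qquad C(x)=d(x)-\tau .$$
The set $\{C\le0\}$ is the swept volume with margin. A *polyhedron* is a finite union of simplices of dimension at most 3, not necessarily convex.

Perrin et al. [1] approximate the sign of $C$ offline in order to speed up collision checks, with a moving cube as their case example. They prove convergence without a rate, and they remark that the margin makes the frontier easier to approximate. We ask how much easier.

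For a finite $\Omega\subset\mathcal T$, define $d_\Omega$ like $d$, with the minimum taken over $\Omega$. We say that $\Omega$ is *$\varepsilon$-faithful* if
$$d_\Omega(x)\le\max(d(x),\tau)+\varepsilon\quad\text{for all }x\in\mathbb R^3 .$$
The function $f=d_\Omega-\tau-\varepsilon$ then misses no collision and raises false alarms only near the frontier:
$$C(x)\le0\Rightarrow f(x)\le0,\qquad C(x)>\varepsilon\Rightarrow f(x)>0. \tag{1}$$

A uniform discretization gives a faithful set of size $O(1/\varepsilon)$. Such displacement bounds are standard in collision checking [2]. With $\tau=0$ this size is already necessary for a point moving along a segment. Error-bounded constructions of swept volumes are given in [3], [4], [5].

The classical estimates for convex bodies [6], [7] also give $O(1/\varepsilon)$ in dimension 3. The closest refinement that we know is the area-sensitive bound of [8], which concerns a single convex body. We know of no earlier bound $o(1/\varepsilon)$ for arbitrary motions of bounded length.

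We show that, for a fixed polyhedron and a fixed margin, the worst case is $\varepsilon^{-3/4+o(1)}$ (Theorem VI.1 and Corollary VI.1). The upper bound rests on three principles:

1) Every configuration that is kept touches an empty ball, from which all the earlier ones stay away.
2) If many configurations are kept, many are close in time. Their contacts must then be far apart in position or in normal direction.
3) Few configurations can nearly touch the frontier at several distant contacts. This is simple for vertices. Edges can cross and twist, so they need an induction on scales and a lifting to one more dimension.

## II. HOW TO PICK THE CONFIGURATIONS

The rule below is analogous to the greedy refinement of convex bodies studied in [9]. The samples may be chosen in any way, adaptively or not.

**Algorithm 1** Selection of the configurations.

1. $\Omega\leftarrow$ at most $1+2L/\tau$ times of $\mathcal T$, such that every $t\in\mathcal T$ is within $\tau/(2L)$ of one of them.
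2. **for** each sample $x$ **do**
3. &emsp;Evaluate $d(x)$, and let $t$ be a time that attains the minimum.
4. &emsp;**if** $d_\Omega(x)>\max(d(x),\tau)+\varepsilon/2$ **then** insert $t$ in $\Omega$.
5. **end for**

**Lemma II.1.** *If every point of $\{C\le0\}$ is within $\varepsilon/4$ of a sample, the final set $\Omega$ is $\varepsilon$-faithful.*

*Proof:* If $d(x)\le\tau$, a nearby sample $x'$ has $d(x')\le\tau+\varepsilon/4$. Hence $d_\Omega(x')\le\tau+3\varepsilon/4$ and $d_\Omega(x)\le\tau+\varepsilon$. If $d(x)>\tau$, move $x$ by $d(x)-\tau$ towards a nearest point of the configurations, and use the first case. ■

A grid of $O(\varepsilon^{-3})$ samples is therefore enough. We do not optimize the number of samples. Our subject is the number of insertions.

## III. HOW TO DESCRIBE A CONTACT

Let $x_i$ and $t_i$ be the sample and the time of the $i$-th insertion. Line 1 ensures $d_\Omega\le d+\tau/2$, so $d(x_i)>\tau/2$. Let $a_i\in c_{t_i}$ be nearest to $x_i$, and let $n_i=(x_i-a_i)/d(x_i)$. We call $(a_i,n_i)$ the *contact* $i$.

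Put $e_{ik}=\varepsilon/2$ if $k<i$, and $e_{ik}=0$ otherwise. Every $b\in c_{t_k}$ satisfies $|x_i-b|\ge d(x_i)+e_{ik}$. Squaring gives
$$\langle b-a_i,n_i\rangle\le |b-a_i|^2/\tau-e_{ik}. \tag{2}$$

Now let $K$ be a polyhedron. The point $a_i$ is in the relative interior of a moved vertex, edge or triangle $E_i$, and $n_i$ is orthogonal to $E_i$. If $E_i$ is a triangle, its *near side* is the side opposite to the vertex for which $a_i$ has the smallest barycentric coordinate.

For a small constant $c_0$, we split the contacts into $O(1)$ families. In each family the $E_i$ are copies of the same simplex of $K$, with the same near side, and both the times and the normals differ by at most $c_0$. It suffices to count one family.

Choose orthonormal coordinates $(p,y,z)$ with origin at one contact of the family and with the $z$-axis along its normal. Take the $p$-axis along its edge or near side, if it has one. We call $p$ the *abscissa*, and we write $X=(p,y)$ and $a_i=(X_i,\zeta_i)$.

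For $b=(X,z)\in E_k$, the number $u=\langle b-a_i,n_i\rangle$ satisfies $|u|\le Lc_0$, and $|b-a_i|^2\le3|X-X_i|^2+8u^2$. If $8Lc_0\le\tau/2$, then (2) gives
$$u\le 6|X-X_i|^2/\tau-e_{ik}/2 .$$
Divide by the last coordinate of $n_i$, which is in $[1/2,1]$. Then multiply the coordinate $z$ by $\tau/12$ and rename $\tau\varepsilon/48$ as $\varepsilon$. We obtain bounded vectors $\nu_i=(\mu_i,\theta_i)$ and functions
$$h_i(X,z)=z-\zeta_i+\nu_i\cdot(X-X_i),\qquad \Delta_i(X,z)=|X-X_i|^2-h_i(X,z),$$
such that
$$h_i=0\text{ on }E_i,\qquad \Delta_i\ge0\text{ on every }E_k,\qquad \Delta_i\ge\varepsilon\text{ on }E_k\text{ if }k<i. \tag{3}$$

**Edges and near sides.** We write these as $b_i(p)=(p,y_i(p),z_i(p))$ for $p\in J_i$, where $y_i,z_i$ are affine and $|y_i'|\le1/10$. Their coefficients and the ends of $J_i$ are bounded Lipschitz functions of $t_i$. Let $p_i$ be the abscissa of $a_i$. With $Y_{ik}=y_k-y_i$ and $Z_{ik}=z_k-z_i$,
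$$h_i(b_k(p))=Z_{ik}(p)+\theta_iY_{ik}(p). \tag{4}$$

**Triangles.** A triangle $E_i$ is the graph of an affine function $\ell_i$ over a planar triangle $R_i$, whose sides and angles are bounded below. Here $\nu_i=-\nabla\ell_i$ is Lipschitz in $t_i$, and $h_i=\ell_k-\ell_i$ on the plane of $E_k$.

Orient the $y$-axis so that each $R_i$ lies above its near side, and write $X_i=(p_i,y_i(p_i)+w_i)$. The height $w_i$ is comparable to the distance from $X_i$ to the near side, and also to its distance from $\partial R_i$.

## IV. HOW TO GROUP THE CONTACTS

Fix $0<\eta\le1/100$. Since (3) remains true when $\varepsilon$ decreases, we may assume that $\varepsilon$ is small. Put
$$s=\varepsilon^{3/4},\qquad M=\lceil\varepsilon^{-\eta}\rceil .$$
The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend on $K,L,\tau,\eta$. The symbol $\prec$ also hides a power of $M$, whose exponent is an absolute constant.

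**Lemma IV.1.** *Let $i\ne j$ and $|t_i-t_j|\le s$. Put $\lambda=|X_i-X_j|+|\nu_i-\nu_j|$. Then $\lambda\gtrsim\varepsilon^{1/4}$ and $|h_j(a_i)|\lesssim s\lambda$.*

*Proof:* For $b\in E_i$, let $b+U(b)\in E_j$ be the position of the same point of $K$ at time $t_j$. The map $U$ is affine, and its values and gradient are $O(s)$. Let $a^*\in E_i$ be the point sent to $a_j$, and write $\tilde\nu=(\nu,1)$. Consider
$$\alpha=\tilde\nu_i\cdot U(a_i)=h_i(a_i+U(a_i)),\qquad \beta=-\tilde\nu_j\cdot U(a^*)=h_j(a^*).$$
By (3), both are at most $O(s^2)$, and one of them is at most $O(s^2)-\varepsilon$. Moreover
$$\alpha+\beta=(\tilde\nu_i-\tilde\nu_j)\cdot U(a_i)+\tilde\nu_j\cdot(U(a_i)-U(a^*))=O(s(\lambda+s)).$$
As $s^2=o(\varepsilon)$, we get $s\lambda\gtrsim\varepsilon$ and $|\alpha|\lesssim s\lambda$. Finally, $h_j(a_i)=-\tilde\nu_j\cdot U(a_i)=-\alpha+O(s\lambda)$. ■

Cut $[0,1]$ into $O(1/s)$ intervals of length at most $s$. A *group* is a set of contacts with times in one interval, of the following form.

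- **Vertices:** two contacts with $\Lambda\le|\nu_i-\nu_j|<2\Lambda$, where $\Lambda$ is a power of 2.
- **Edges:** five contacts, all of whose pairs satisfy $|p_i-p_j|+\varepsilon\in[P,MP)$ and $|\theta_i-\theta_j|+\varepsilon\in[Q,MQ)$. We put $\Lambda=\max(P,Q)$.
- **Triangles:** five contacts, all of whose pairs satisfy $|X_i-X_j|+\varepsilon\in[\Lambda,M\Lambda)$, and all of which satisfy $w_i+\varepsilon\in[W,MW)$.

In the last two cases the parameters are of the form $\varepsilon M^r$ with an integer $r\ge0$, so each takes $O(1/\eta)$ values. The parameters are the *type* of the group.

By the pigeonhole principle and Ramsey's theorem, a sufficiently large constant number of contacts in one interval always contains a group. Extracting disjoint groups for as long as possible, we obtain
$$\#\text{contacts}\lesssim\varepsilon^{-3/4}+\#\text{groups}. \tag{5}$$

In a group of five, order the members by abscissa. The three middle ones are the *nodes*, and the median one is the *representative*. In a pair, either member is the representative. We refer to a group by the index of its representative.

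Put $\omega=s\Lambda$. For edges, $\mu_i=-z_i'-\theta_iy_i'$, so $|\nu_i-\nu_j|\lesssim MQ+s$ within a group. For triangles, $|\nu_i-\nu_j|\lesssim s$. Thus Lemma IV.1 gives, for all members $i,j$ of a group,
$$\varepsilon^{1/4}/M\lesssim\Lambda\lesssim1,\qquad |h_j(a_i)|\prec\omega . \tag{6}$$
For vertices, (6) holds without any factor $M$. We will often use the consequences
$$\varepsilon\prec\omega\le\Lambda^2,\qquad s=o(\sqrt\omega),\qquad s=o(\Lambda/M^2).$$

## V. HOW TO FORCE MANY CONFIGURATIONS

**Proposition V.1.** *Fix a polyhedron $K$ and $L,\tau>0$, and take $\mathcal T=[0,1]$. For every small $\varepsilon$, there is a translational motion of length at most $L$ for which every $\varepsilon$-faithful set has size $\gtrsim\varepsilon^{-3/4}$. Any encoding of motions that determines a function satisfying (1) needs $\gtrsim\varepsilon^{-3/4}$ bits in the worst case, even for motions in a fixed bounded region.*

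*Proof:* Put a vertex of the convex hull of $K$ at the origin, with the $z$-axis inside its normal cone. For a small constant $c$, let $G$ be the set of points
$$\gamma=(p,\,y,\,-p^2-y^2/\sqrt\varepsilon),\qquad p\in3\sqrt\varepsilon\,\mathbb Z,\quad y\in3\varepsilon^{3/4}\mathbb Z,\quad |p|\le c,\quad |y|\le c\sqrt\varepsilon .$$
Then $|G|\gtrsim\varepsilon^{-3/4}$. There are $O(c/\sqrt\varepsilon)$ rows of constant $p$, each of length $O(c\sqrt\varepsilon)$. A polygonal path that visits them back and forth has length $O(c)$, which is at most $L$ for small $c$. Translate $K$ along this path.

Let $n_\gamma$ be the unit vector along $(2p,2y/\sqrt\varepsilon,1)$, which belongs to the normal cone. Let $x_\gamma=\gamma+\tau n_\gamma$, so that $d(x_\gamma)\le\tau$. Every $b=(p',y',z')$ in the convex hull of $G$ has $z'\le-p'^2-y'^2/\sqrt\varepsilon$. Consequently
$$\operatorname{dist}(x_\gamma,K+b)-\tau\ \ge\ \langle\gamma-b,n_\gamma\rangle\ \ge\ \tfrac12\big((p-p')^2+(y-y')^2/\sqrt\varepsilon\big).$$
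The last expression cannot be at most $\varepsilon$ for two different $\gamma$, because $2\sqrt2<3$. Each $x_\gamma$ therefore needs its own configuration.

For a nonempty $G'\subset G$, shorten the path so that its vertices are the points of $G'$. If $\gamma\in G'$, then $C(x_\gamma)\le0$. If $\gamma\notin G'$, then $\langle\gamma-b,n_\gamma\rangle\ge9\varepsilon/2$ on $G'$, hence on the whole path, and $C(x_\gamma)>\varepsilon$. These $2^{|G|}-1$ motions must have different encodings. ■

## VI. COMPLEXITY RESULT

**Theorem VI.1.** *Let $0<\varepsilon\le\tau$, and consider a motion of length at most $L$ in $\mathbb R^3$. Whatever the samples, the size of $\Omega$ in Algorithm 1 is at most:*

1) *$c(K,L,\tau,\eta)\,\varepsilon^{-3/4-\eta}$ for every $\eta>0$, if $K$ is a polyhedron;*
2) *$c(K,L,\tau)\,\varepsilon^{-3/4}$, if $K$ is a finite set;*
3) *$c\,(1+L/\tau)(\tau/\varepsilon)^{3/4}$ with an absolute constant $c$, if $K$ is any compact set and the motion is a translation.*

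To store a function satisfying (1), take an $\varepsilon/3$-faithful set, round each configuration to precision $\varepsilon/3$, and use the threshold $\tau+2\varepsilon/3$. Each configuration costs $O(\log(1/\varepsilon))$ bits. With Lemma II.1 and Proposition V.1, this gives:

**Corollary VI.1.** *Fix a polyhedron, $L>0$ and $\tau>0$. In the worst case over rigid motions of length at most $L$ that start in a fixed bounded region, both the size of a smallest $\varepsilon$-faithful set and the number of bits needed for (1) are $\varepsilon^{-3/4+o(1)}$.*

The theorem is proved with three preliminary lemmas. The first uses the Yomdin–Gromov lemma [10], [11] in the following form. A semialgebraic subset of $[-1,1]^m$ of dimension at most 2 is covered by the images of a bounded number of $C^2$ maps $(0,1)^2\to\mathbb R^m$, whose derivatives of order at most 2 are bounded by 1. The number of maps depends only on $m$ and on the number and degrees of the defining polynomials.

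The device of adding a point to its gradient, used in the first two lemmas, goes back to Minty [12] and to the packing arguments of [6], [7].

**Lemma VI.1.** *Consider a set of contacts. Suppose that, for all $i,k$ in it, there is a point $b_{ik}\in E_k$ with $\Delta_i(b_{ik})\le T$, chosen according to one fixed rule among the following:*

*(a) $b_{ik}=a_k$;*

*(b) $b_{ik}$ is the point of abscissa $p_i$ on a line $L_k$, where $L_k$ passes through $a_k$, lies in the affine hull of $E_k$, and is a graph over the $p$-axis;*

*(c) the $E_k$ are triangles and $b_{ik}=(X_i,\ell_k(X_i))$.*

*Then the set has $O(1+T/\varepsilon)$ elements.*

*Proof:* In each case $\Delta_i(b_{ik})=F_i(\sigma_i)-F_k(\sigma_i)$, for points $\sigma_i\in\mathbb R^2$ and polynomials $F_k$ of degree at most 2:

- In (a), take $F_k(\sigma)=\zeta_k-|\sigma-X_k|^2$ and $\sigma_i=X_i+\nu_i/2$.
- In (b), write $L_k$ as the graph of $(\hat y_k,\hat z_k)$. Take $F_k(p,v)=\hat z_k(p)-(v-\hat y_k(p))^2$ and $\sigma_i=(p_i,\hat y_i(p_i)+\theta_i/2)$.
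- In (c), take $F_k=\ell_k$ and $\sigma_i=X_i$.

Subtract one of the $F_k$ from all of them. Then $|F_k(\sigma_i)|\le T$ for all $i,k$. Among the $F_k$, choose a basis $e_1,\dots,e_m$ of their span whose determinant is maximal in absolute value. We have $m\le6$, and Cramer's rule gives $F_k=\kappa_k\cdot e$ with $\kappa_k\in[-1,1]^m$.

The set $(e(\mathbb R^2)/T)\cap[-1,1]^m$ is semialgebraic, of bounded complexity and of dimension at most 2. So it is enough to count the indices with $e(\sigma_i)/T=\varphi(u_i)$ for one of the maps $\varphi$ above.

The functions $G_k=\kappa_k\cdot\varphi$ have bounded gradients, and their Hessians are bounded by an absolute constant $A$. Put $v_i=\nabla G_i(u_i)+Au_i$. For $i\ne k$, (3) and Taylor's formula give
$$\varepsilon/T\le(G_i-G_k)(u_i)+(G_k-G_i)(u_k)\le(v_i-v_k)\cdot(u_i-u_k).$$
The points $u_i+v_i$ therefore lie in a bounded planar region, at mutual distances at least $2\sqrt{\varepsilon/T}$. ■

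**Lemma VI.2.** *Let $m\in\{2,3\}$, $A\ge2$ and $0<\rho,T\le A$. For each $i$, let $\alpha_i\in\mathbb R$ and $v_i\in\mathbb R^m$, and let $\Sigma_i\subset\mathbb R^m$ be an $(m-1)$-simplex of inradius at least $\rho$. Assume that $v_i$ and $\Sigma_i$ lie within distance $A$ of the origin, and that, for all $i,k$,*
$$H_{ik}(\xi):=\alpha_k-\alpha_i+\xi\cdot(v_k-v_i)\le A|v_k-v_i|^2+T$$
*at the vertices of $\Sigma_i$. Then the indices split into $A^{O(1)}\rho^{1-m}T^{-1/2}$ classes, within which*
$$|v_k-v_i|\le2\sqrt T,\qquad \operatorname{dist}(\Sigma_i,\Sigma_k)\le7A\sqrt T,\qquad |H_{ik}|=O(AT)\text{ on }\Sigma_i .$$

*Proof:* Shrink $\Sigma_i$ by the factor $1/2$ about its centroid, and translate it by $3Av_i$. Its projection on some coordinate hyperplane contains a ball of radius $\rho/(2\sqrt m)$. So it meets an axis-parallel line through a point of $(\rho/4)\mathbb Z^m$.

Write the meeting point as $\xi_i+3Av_i$. All barycentric coordinates of $\xi_i$ in $\Sigma_i$ are at least $1/(2m)$. Cut the lines into pieces of length $\sqrt T$, and classify the indices by the piece that contains their point. This gives the stated number of classes.

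Within a class, put $v=v_k-v_i$ and $\xi=\xi_k-\xi_i$. Then $|\xi+3Av|\le\sqrt T$, and
$$-\xi\cdot v=H_{ik}(\xi_i)+H_{ki}(\xi_k)\le2A|v|^2+2T .$$
Hence $|v|^2\le\sqrt T|v|+2T$, so $|v|\le2\sqrt T$ and $|\xi|\le7A\sqrt T$.

The two terms $H_{ik}(\xi_i)$ and $H_{ki}(\xi_k)$ are at most $O(AT)$, and their sum is at least $-14AT$. Both are thus $O(AT)$ in absolute value. Finally, $H_{ik}$ is affine and is at most $O(AT)$ at every vertex. The bound on the barycentric coordinates of $\xi_i$ gives the lower bound at every vertex. ■

The last lemma handles edges that cross each other, and uses the length of the motion a second time. Call a group $i$ *$P$-spread* if the abscissas $p^1\le p^2\le p^3$ of its nodes satisfy
$$P/2\le p^3-p^1\prec P,\qquad J_i\supset[p^1-P/4,\ p^3+P/4].$$

**Lemma VI.3.** *Let $P\lesssim1$ and $\varepsilon^2\le T\lesssim1$. Consider $P$-spread groups such that, whenever a node of $i$ has its abscissa $p$ in $J_k$,*
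$$Z_{ik}(p)+\theta_iY_{ik}(p)\prec Y_{ik}(p)^2+T .$$
*These groups split into $\prec1/(P\sqrt T)$ classes. Within a class, corresponding nodes have abscissas at most $P/10$ apart, and*
$$|\theta_i-\theta_k|\le\sqrt T,\qquad |Y_{ik}|\prec\sqrt T,\qquad |Z_{ik}+\theta_iY_{ik}|\prec T$$
*at all abscissas within distance $\prec P$ of the nodes.*

*Proof:* Sort the groups by the abscissas of their nodes, at resolution $P/10$. This gives $\prec1/P$ collections, and we fix one. All its nodes have their abscissas in every $J_k$. The intervals $[p^1,p^3]$ share a subinterval $I$ of length at least $P/4$.

Let $\|\cdot\|$ be the supremum norm on $I$. Since our functions are affine, there is an integer $A\prec1$ such that
$$Z_{ik}+\theta_iY_{ik}\le A(\|Y_{ik}\|^2+T)\quad\text{on }I. \tag{7}$$
Adding the same inequality for $(k,i)$ gives
$$(\theta_k-\theta_i)Y_{ik}\ge-2A(\|Y_{ik}\|^2+T)\quad\text{on }I. \tag{8}$$

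Let $y_i^-,y_i^+$ be the values of $y_i$ at the ends of $I$. For $w=M^r\sqrt T$, $r\ge0$, let $n(w)$ be the number of grid cubes of side $w$ that contain a point $(y_i^-,y_i^+,\theta_i)$. We compare $n(w)$ with $n(Mw)$ for $w\le1$.

The points $(y_i^-,y_i^+)$ lie on a curve of bounded length, so they occupy $O(1/w)$ squares of side $Mw$. Cut the column over such a square into blocks of height $4AM^2w$, aligned with the grid and numbered upwards. If $k$ is at least two blocks above $i$, then (8) gives $y_k^\pm\ge y_i^\pm-w$.

Call a block *wide* if $y^-$ or $y^+$ varies by more than $2w$ among its points. Consider the blocks of one parity that are wide for one given coordinate. The minimum of that coordinate increases by more than $w$ from each of them to the next. So a column has $O(M)$ wide blocks, which contain $O(AM^5)$ cubes of side $w$ in total.

In any other block, an occupied cube of side $Mw$ contains at most $9M$ occupied cubes of side $w$. Therefore
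$$w\,n(w)\le9\,(Mw)\,n(Mw)+O(AM^5).$$
After $O(1/\eta)$ steps the side exceeds 1, and $O(1)$ cubes remain. Thus $n(\sqrt T)\prec1/\sqrt T$.

Take the occupied cubes of side $\sqrt T$ as classes. The first two conclusions hold on $I$ by construction, and the third follows from (7) for $(i,k)$ and $(k,i)$. The bounds extend beyond $I$ because the functions are affine. ■

*Proof of Theorem VI.1:* We first let $K$ be a polyhedron, and we fix a family and a type of groups. Call a set of representatives a *clique* if it satisfies the hypothesis of Lemma VI.1 with a bound $\prec\omega$. We will show that
$$\text{the representatives split into }\prec\frac1{\Lambda\sqrt\omega}\text{ cliques.} \tag{9}$$
By Lemma VI.1 and (6), the number of groups of this type is then
$$\prec\frac1{\Lambda\sqrt\omega}\cdot\frac\omega\varepsilon=\frac1\varepsilon\sqrt{\frac s\Lambda}\prec\varepsilon^{-3/4}. \tag{10}$$

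**1) Vertices.** Let $j$ be a member of group $i$. By (3) and (6), for every representative $k$,
$$\zeta_k-\zeta_i+\nu_j\cdot(X_k-X_i)=h_j(a_k)-h_j(a_i)\le2|X_k-X_i|^2+O(\omega).$$
Apply Lemma VI.2 with $m=2$, $\alpha_i=\zeta_i$ and $v_i=X_i$, and with $\Sigma_i$ the segment joining the two vectors $\nu$ of the group. We get $O(1/(\Lambda\sqrt\omega))$ classes in which $\Delta_i(a_k)\lesssim\omega$. These are cliques by rule (a).

No factor $M$ has appeared. The bounds $\varepsilon^{-1}\sqrt{s/\Lambda}$ form a geometric series over the dyadic values $\Lambda\gtrsim\varepsilon^{1/4}$. So there are $O(\varepsilon^{-3/4})$ groups of vertices in all.

**2) Edges.** Put $T=\omega+\min(P,Q)^2$. If $P^2\ge\omega$, the groups are $P$-spread. Indeed, their two outer members lie beyond the nodes, and the ends of $J_i$ move by only $O(s)=o(P)$ within a group.

Let $j$ be a node of group $i$. The function $h_j(b_i(p))$ is affine with slope $O(s)$, and its value at $p_i$ is controlled by (6). Also $h_j(b_k(p_j))\le Y_{jk}(p_j)^2$ when $p_j\in J_k$. Subtracting and using (4), we find
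$$Z_{ik}(p_j)+\theta_jY_{ik}(p_j)-2Y_{ik}(p_j)^2\prec\omega\qquad\text{if }p_j\in J_k. \tag{11}$$

We first construct $\prec1/(\Lambda\sqrt T)$ classes. If $\min(P,Q)^2\le\omega$, they will be cliques, which proves (9). Otherwise, within a class, all nodes will have their abscissas in every $J_k$ and in one interval of length $\prec P$, on which
$$|\theta_i-\theta_k|\prec Q,\qquad |Y_{ik}|\prec T/Q,\qquad |Z_{ik}+\theta_iY_{ik}|\prec T. \tag{12}$$

*Case $P\ge Q$.* Replacing $\theta_j$ by $\theta_i$ in (11) costs at most $MQ|Y_{ik}|\le Y_{ik}^2+M^2Q^2$. So Lemma VI.3 applies. If $Q^2\le\omega$, then
$$\Delta_i(b_k(p_i))=(Y_{ik}^2-Z_{ik}-\theta_iY_{ik})(p_i)\prec\omega ,$$
and its classes are cliques by rule (b). If $Q^2>\omega$, then $Q^2\le T\le2Q^2$, and we have (12).

*Case $P<Q$.* Choose in each group $i$ a second node $i'$. For $j\in\{i,i'\}$, put $H_j(b)=h_j(b)-h_j(a_i)$. By (3) and (6),
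$$H_j(b)-2|X-X_i|^2\prec T\qquad\text{for }b=(X,z)\in E_k. \tag{13}$$
Apply Lemma VI.2 as for vertices, with $\Sigma_i=[\nu_i,\nu_{i'}]$, whose length is at least $Q/2$. We obtain $\prec1/(Q\sqrt T)$ classes in which
$$|X_k-X_i|\prec\sqrt T,\qquad |H_j(a_k)|\prec T,\qquad |\theta_i-\theta_k|\prec Q .$$
If $P^2\le\omega$, these are cliques by rule (a).

If $P^2>\omega$, then $\sqrt T\le2P$. Split each class into $\prec1$ parts in which corresponding nodes have abscissas at most $P/10$ apart. All these abscissas then lie in every $J_k$.

By (13), the affine function $H_j(b_k(p))$ is bounded above by a quantity $\prec T$ for $|p-p_k|\le P/4$. Its absolute value at the centre is $\prec T$. Hence $|H_j(b_k(p))|\prec T$ whenever $|p-p_k|\prec P$. On the same range, $|H_j(b_i(p))|\prec sP\le\omega$.

Taking the difference gives $|Z_{ik}+\theta_jY_{ik}|\prec T$ for both $j=i$ and $j=i'$. Since $|\theta_i-\theta_{i'}|\ge Q/2$, this yields (12).

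*Twisted edges.* It remains to split a class satisfying (12), with $\min(P,Q)^2>\omega$, into $\prec\sqrt{T/\omega}$ cliques. Let $0$ denote one of its representatives, and rescale:
$$\tilde p=\frac{p-p_0}P,\qquad \tilde\theta=\frac{\theta-\theta_0}Q,\qquad \tilde y_i=\frac QT\,Y_{0i},\qquad \tilde z_i=\frac{Z_{0i}+\theta_0Y_{0i}}T .$$
Regard $\tilde y_i,\tilde z_i$ as affine functions of $\tilde p$, and set
$$\alpha_i=\tilde z_i(0),\qquad v_i=(\tilde y_i(0),\tilde y_i',\tilde z_i'),\qquad \xi=(\tilde\theta,\tilde\theta\tilde p,\tilde p).$$
By (12), $|v_i|\prec1$, and $|\xi|\prec1$ at the nodes. We have the identity
$$(Z_{ik}(p)+\theta Y_{ik}(p))/T=\alpha_k-\alpha_i+\xi\cdot(v_k-v_i).$$
Since $T\le2Q^2$, (11) shows that this is $\prec|v_k-v_i|^2+\omega/T$ at the three nodes of $i$.

Let $\Sigma_i$ be the triangle formed by the three corresponding points $\xi$. The nodes differ pairwise by at least $1/2$ in both $\tilde p$ and $\tilde\theta$. Moving one node to $\tilde p=\tilde\theta=0$ acts on $\xi$ by an affine map whose norm and inverse norm are $\prec1$. After this move, one minor of the two edge vectors equals $\tilde\theta_1\tilde\theta_2(\tilde p_2-\tilde p_1)$, which is at least $1/8$ in absolute value. So the reciprocal of the inradius of $\Sigma_i$ is $\prec1$.

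Lemma VI.2 with $m=3$ now gives $\prec\sqrt{T/\omega}$ classes in which
$$|Z_{ik}(p_i)+\theta_iY_{ik}(p_i)|\prec\omega,\qquad Y_{ik}(p_i)^2\prec(T/Q)^2\,\omega/T\lesssim\omega .$$
They are cliques by rule (b), and (9) follows.

**3) Triangles.** Let $j$ be a node of group $i$. By (3) and (6),
$$\ell_k(X_j)-\ell_i(X_j)\le\ell_j(X_j)-\ell_i(X_j)\prec\omega\qquad\text{if }X_j\in R_k. \tag{14}$$

For $T\ge\omega$, call a class *$T$-flat* if:

- all its nodes lie in every $R_k$, and in a parallelogram $\Pi$ on which $|\ell_k-\ell_i|\prec T$;
- when $\Pi$ is mapped affinely to the unit square, two nodes of each group are at a distance whose reciprocal is $\prec1$.

A $T$-flat class splits into $\prec\sqrt{T/\omega}$ cliques. Indeed, write $(\ell_i-\ell_0)/T=\alpha_i+\xi\cdot v_i$ on the unit square, where $0$ is one index of the class. Then $|v_i|\prec1$. By (14), Lemma VI.2 applies with $m=2$, with $\Sigma_i$ the segment between the two nodes, and with tolerance $\prec\omega/T$. It yields $|\ell_k-\ell_i|(X_i)\prec\omega$, which is rule (c).

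To prove (9), it thus suffices to find $\prec1/(\Lambda\sqrt T)$ classes that are $T$-flat.

*Case $\Lambda\le M^2W$.* Put $\varrho=c\Lambda/M^2$, with $c$ a small constant. Since $s=o(\varrho)$, the discs of radius $4\varrho$ about the nodes of $i$ lie in $R_i$. Sort the groups by the grid squares of side $\varrho$ that contain their nodes. This gives $\prec\Lambda^{-2}$ classes, in each of which all nodes lie in every $R_k$.

On the disc of radius $\varrho$ about $X_k$, (3) gives $\ell_k-\ell_i\le|X-X_i|^2\prec\Lambda^2$. At the centre, (3) gives $\ell_k-\ell_i\ge0$. So $|\ell_k-\ell_i|\prec\Lambda^2$ on a square of side $\prec\Lambda$ containing all the nodes. The classes are $\Lambda^2$-flat, as required.

*Case $\Lambda>M^2W$.* All five members are within $O(MW+s)=o(\Lambda)$ of the near side of the representative. Their abscissas are therefore at least $\Lambda/2$ apart, and the group is $\Lambda$-spread. Put $T=\omega+W^2$.

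If $j$ is a node of $i$ and $p_j\in J_k$, then (3) gives $h_j(b_k(p_j))\prec Y_{ik}(p_j)^2+T$. On the plane of $E_i$, the function $h_j$ has gradient $O(s)$, so $|h_j(b_i(p_j))|\prec\omega$ by (6). Also $|\theta_i-\theta_j|\lesssim s$. Hence Lemma VI.3 applies to the near sides, with $P=\Lambda$, and gives $\prec1/(\Lambda\sqrt T)$ classes.

The identity
$$(\ell_k-\ell_i)(p,y)=Z_{ik}(p)+\theta_iY_{ik}(p)-(\theta_k-\theta_i)(y-y_k(p))$$
shows that, within a class,
$$|\ell_k-\ell_i|\prec T\qquad\text{when }|p-p_i|\prec\Lambda\text{ and }|y-y_i(p)|\prec\sqrt T. \tag{15}$$
The abscissa $p$ of any node is at least $\Lambda/10$ from the ends of $J_k$. As $MW=o(\Lambda)$ and the angles of $R_k$ are bounded below,
$$(p,\,y_k(p)+w)\in R_k\qquad\text{for }0\le w\le O(MW). \tag{16}$$

Suppose that $W^2\le\omega$. Let $L_k$ be the line through $a_k$ parallel to the near side. By (16), its point $b_{ik}$ of abscissa $p_i$ belongs to $E_k$. This point is at horizontal distance $|Y_{ik}(p_i)+w_k-w_i|\prec\sqrt\omega$ from $a_i$. With (15), we get $\Delta_i(b_{ik})\prec\omega$. The classes are cliques by rule (b).

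Suppose that $W^2>\omega$. Then every node has height $\gtrsim W$, and $s=o(W)$. Split each class into $\prec1$ parts in which $|Y_{ik}|\le cW$ at all nodes, with $c$ small. Every node then has a positive height $O(MW)$ above every near side of its part, so it lies in every $R_k$ by (16). By (15), the parts are $T$-flat. This completes the proof of (9).

**4) Conclusion.** There are $O(1)$ families, and $O(\eta^{-2})$ types of groups of edges or triangles. By (5) and (10), the number of insertions is $\prec\varepsilon^{-3/4}$. The exponent hidden in $\prec$ is absolute and $\eta$ is arbitrarily small, so statement 1) follows. If $K$ is finite, only vertices occur, which gives statement 2).

Finally, let $c_t=K+\gamma(t)$ with $K$ compact, and write $a_i=q_i+\gamma(t_i)$ with $q_i\in K$. Applying (2) to $b=q_i+\gamma(t_k)$ shows that the pairs $(\gamma(t_i),n_i)$ satisfy (2) for a single moving point. Rescale so that $\tau=1$, and cut the path into at most $1+L/\tau$ pieces of length at most 1. The count for vertices, which uses only (2), bounds the insertions in each piece by an absolute constant times $(\tau/\varepsilon)^{3/4}$. This is statement 3). ■

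Two remarks:

- The contacts of different simplices were counted separately. Statement 1) therefore holds for articulated robots with finitely many polyhedral links, each with a rigid motion of bounded length. Thickening a simplex by a ball only increases the distance from a sample to the simplex itself, so (2) still holds for that simplex. Thus 1) also covers capsules, and 2) covers finite unions of balls.
- We do not know whether the factor $\varepsilon^{-\eta}$ can be removed for rotating edges and triangles. The theorem does not cover general curved bodies under rotation.

## REFERENCES

[1] N. Perrin, O. Stasse, F. Lamiraux, and E. Yoshida. Adaptive sampling-based approximation of the sign of multivariate real-valued functions. Technical report.

[2] F. Schwarzer, M. Saha, and J.-C. Latombe. Adaptive dynamic collision checking for single and multiple articulated robots in complex environments. *IEEE Trans. on Robotics*, 21(3), 2005.

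[3] Y.J. Kim, G. Varadhan, M.C. Lin, and D. Manocha. Fast swept volume approximation of complex polyhedral models. In *ACM Symp. on Solid Modeling and Applications*, 2003.

[4] X. Zhang, Y.J. Kim, and D. Manocha. Reliable sweeps. In *SIAM/ACM Joint Conf. on Geometric and Physical Modeling*, 2009.

[5] A. von Dziegielewski, M. Hemmer, and E. Schömer. High quality conservative surface mesh generation for swept volumes. In *IEEE Int. Conf. on Robotics and Automation*, 2012.

[6] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[7] E.M. Bronshtein and L.D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

[8] S. Arya, G.D. da Fonseca, and D.M. Mount. Optimal area-sensitive bounds for polytope approximation. In *Symp. on Computational Geometry*, 2012.

[9] G.K. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Comput. Math. Math. Phys.*, 32, 1992.

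[10] M. Gromov. Entropy, homology and semialgebraic geometry. Séminaire Bourbaki, *Astérisque*, 145–146, 1987.

[11] G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.*, 7, 2021.

[12] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.
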